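# Limits of statistical anonymity: Bounding exposure takes marginals of logarithmic order in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

In statistical anonymization, a curator who sees only marginals of a database tries to bound its *exposure*, the fraction of users who are not $k$-anonymous. Bravo-Hermsdorff et al. (2022) gave bounds from single features, and proposed improving them with pairs, triples, and so on. We determine, up to a constant factor, how far this hierarchy must go in the worst case.

For every sufficiently large $n$, we construct two binary databases with $n$ users and exactly the same marginals up to order $c\log n$, where $c>0$ is a small absolute constant. In one, all but a $1/\log n$ fraction of the users are identical. In the other, every user is unique. It is known that marginals of order $\lfloor\log_2 n\rfloor+1$ reveal the whole database. So in the worst case, bounding exposure and reconstructing all the rows require the same order, up to a constant factor. Our databases have polylogarithmically many features, and this number is optimal up to a factor $(\log n)^{o(1)}$.

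The main ingredient is an example for approximate inclusion–exclusion of order $r$ on only $2^{O(r)}$ points. The classical approach gives $2^{O(r\log r)}$.

## 1. Auditing a database from its marginals (Background)

A user is $k$-anonymous if at least $k$ rows of the database equal theirs (Sweeney, 2002). Anyone who holds the rows can check this. The difficulty is to check it without being given the rows.

### 1.1. A short account of statistical anonymity

Bravo-Hermsdorff et al. (2022) use a shuffler to give a curator the histogram of each feature and nothing else. Their composition theorems turn these histograms into upper bounds on the exposure of the joint table. The bounds weaken quickly as features are added. Section 8.2 of their paper proposes a *hierarchical protocol*, in which the curator goes on to ask about pairs of features, then triples, and so on.

### 1.2. A short account of approximate inclusion–exclusion

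The columns of a binary database are subsets of the users. Its marginals encode the sizes of their intersections, and the number of nonzero rows is the size of their union.

Linial and Nisan (1990) showed that approximating a union of $d$ sets requires intersections of order about $\sqrt d$. Kahn, Linial and Samorodnitsky (1996) sharpened the error bounds. The examples behind the lower bound are also called dual polynomials for OR (Špalek, 2008; Bogdanov et al., 2019), or boundedly indistinguishable distributions (Bogdanov et al., 2016). These results put no limit on the number of users.

With $n$ users, order $\lfloor\log_2 n\rfloor+1$ determines the entire database. See Kahn et al. (1996), and Section 7 of Gao and Gao (2026) for the history.

## 2. Why the number of users matters (Motivation)

A curator audits a table with a known number $n$ of rows, so a counterexample must fit in $n$ rows. The classical argument can be carried out with $2^{O(r\log r)}$ rows at order $r$ (Lemma 10 is one version). This defeats curators of order about $\log n/\log\log n$. The standard examples are symmetric in the features, and Theorem 6 shows that symmetric examples cannot do better for our question.

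The closest recent work is that of Gao and Gao (2026). For $d$ sets on $n=2^{\Theta(\sqrt d)}$ points, they prove that estimating the union takes $2^{\Omega(\sqrt d)}$ adaptive intersection queries. Their queries may have any order, but the lower bound relies on a query budget that is a small power of $n$. Such a budget covers all the marginals only up to order $O(\log n/\log\log n)$.

These results leave room for a curator who sees all marginals of order $o(\log n)$ and always estimates the exposure well. We show that no such curator exists.

## 3. The overall picture (What we prove)

For a worst-case database with $n$ users and sufficiently many features, the situation is as follows.

| Order of the marginals | What the curator can do |
|---|---|
| at most $c\log n$ | cannot tell "almost all users are identical" from "all users are unique" |
| at least $\lfloor\log_2 n\rfloor+1$ | can list every row (known) |

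### 3.1. Main contribution

Our contribution is the first line of the table (Theorem 3). The marginals of our two databases agree exactly, so the limitation holds for any number of queries and rounds, and any amount of computation. The construction is optimal in two respects:

1. *Trust:* the order is optimal up to a constant factor (Proposition 5).
2. *Size:* the number of binary features is optimal up to a factor $(\log n)^{o(1)}$ (Theorem 6).

The result is asymptotic. We have not optimized $c$, and the value given by our proof is very small.

## 4. Problem setting and notation

Logarithms are in base two, and $[m]=\{1,\dots,m\}$. A database $A$ is a multiset of $n$ rows (users), each with $d$ columns (features). Its empirical distribution is $\mathbf p_A$. We identify a binary row with the set of columns in which it has a $1$.

**Definition 1 (Exposure; Bravo-Hermsdorff et al., 2022).** For $t\in[0,1]$,
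$$Q_A(t)=\sum_v \mathbf p_A(v)\,\mathbf 1\{\mathbf p_A(v)<t\}.$$

Thus $Q_A(k/n)$ is the fraction of users who are not $k$-anonymous.

**Definition 2 (Agreement).** Two databases with the same columns and the same number of rows *agree to order $r$* if their histograms coincide on every set of at most $r$ columns.

By inclusion–exclusion, binary databases agree to order $r$ exactly when every set $T$ of at most $r$ columns is contained in equally many rows of each.

## 5. The curator's access

A *curator of order $r$* is a randomized algorithm that knows $n$ and $d$. It may adaptively request the exact histogram of any set of at most $r$ columns, as often as it likes. It has no other access to the data.

The original shuffle protocol has order $1$. The hierarchical protocol, stopped at $r$-tuples, has order at most $r$, provided that a user's separate messages cannot be linked. If two databases agree to order $r$, a curator of order $r$ has the same output distribution on both.

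## 6. Fixed database setting

Our question is:

> *For how large an $r$ can a database in which almost all $n$ users are identical agree to order $r$ with a database in which every user is unique?*

### 6.1. Same marginals, opposite exposure (the example)

Order $1$ is easy. For $n=4$, take
$$A=\begin{bmatrix}1&1&1&1\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix}.$$
One dense row of $A$ imitates all the sparse rows of $B$. Any pair of columns reveals the difference. Our main theorem sustains the imitation to logarithmic order.

**Theorem 3 (A crowd that looks like unique users).** There are absolute constants $c,C>0$ with the following property. For all sufficiently large $n$ and every $\varepsilon\in[1/\log n,\,1/2]$, there are binary databases $A,B$ with $n$ rows and
$$d\le \varepsilon^{-1}(\log n)^3\,2^{C(\log\log n)^{2/3}}$$
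columns such that:

1. $A$ and $B$ agree to order $\lceil c\log n\rceil$;
2. at least $(1-\varepsilon)n$ rows of $A$ are identical;
3. the rows of $B$ are pairwise distinct.

In particular, $Q_A(t)\le\varepsilon$ and $Q_B(t)=1$ for every $t\in(1/n,\,1-\varepsilon]$.

One pair of databases therefore covers every anonymity level from $k=2$ to $k=(1-\varepsilon)n$. Since the curator behaves identically on the two, we obtain the following.

**Corollary 4 (Limits of composition rules).** Take $n,\varepsilon,A,B,t$ as in Theorem 3, and any curator of order at most $c\log n$.

1. Suppose the curator outputs an upper bound on $Q(t)$ that is valid with probability at least $1-\delta$ on every database. Then on $A$, whose exposure is at most $\varepsilon$, its output is at least $1$ with probability at least $1-\delta$.
2. Suppose the curator outputs an estimate of $Q(t)$. Then its expected absolute error is at least $(1-\varepsilon)/2$ on $A$ or on $B$.

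For comparison, ignoring the data and answering $1/2$ has error at most $1/2$.

### 6.2. Optimality (order and number of features)

The next fact is known. We include its short proof for completeness.

**Proposition 5 (Reconstruction).** If two different $n$-row databases, over any alphabets, agree to order $r$, then $n\ge 2^r$.

Together with Theorem 3, this answers our question with $r=\Theta(\log n)$. The other aspects of the example are also constrained.

**Theorem 6 (Features and asymmetry are necessary).** Let $n\ge16$, $r\ge1$ and $0<\varepsilon\le1/2$. Suppose two binary databases $A,B$ with $n$ rows and $d$ columns agree to order $r$ and satisfy items 2 and 3 of Theorem 3. Then
$$d\log(d+1)\ge \frac{r^2\log n}{8\varepsilon}.$$
If, in addition, $\mathbf p_A-\mathbf p_B$ is invariant under all permutations of the columns, then $n\ge (r/2)^{r/2}$.

In the setting of Theorem 3, this forces $d=\Omega(\varepsilon^{-1}(\log n)^3/\log\log n)$. It also limits symmetric examples to order $O(\log n/\log\log n)$.

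### 6.3. Decoys (how the example is built)

Most of the work goes into the following statement. Theorem 3 follows by attaching distinct tags to the nonzero rows.

**Theorem 7 (Inclusion–exclusion on few points).** There is an absolute constant $C'$ with the following property. For every integer $r\ge2$ and every $\varepsilon\in[r^{-2},1/2]$, there are binary databases $A_0,B_0$ with
$$n_0\le 2^{C'r}\ \text{rows}\qquad\text{and at most}\qquad \varepsilon^{-1}r^2\,2^{C'(\log r)^{2/3}}\ \text{columns}$$
that agree to order $r$. At most $\varepsilon n_0$ rows of $A_0$ are nonzero, and all rows of $B_0$ are nonzero.

To prove it, we work with signed combinations of rows. By Möbius inversion, every real function $f$ on the subsets of a finite set $\Omega$ has a unique expansion
$$f(T)=\sum_{x\subseteq\Omega}\alpha_x\,\mathbf 1\{T\subseteq x\}.$$
Its *norm* is $\|f\|=\sum_x|\alpha_x|$. Its *precision* is the least integer $M\ge0$ for which $2^Mf$ is integer-valued, or $\infty$ if there is none. The identity matrix corresponds to
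$$u_\Omega(T)=\frac1{|\Omega|}\sum_{w\in\Omega}\mathbf 1\{T\subseteq\{w\}\}.$$
This function has norm $1$. It equals $1$ on the empty set, $1/|\Omega|$ on singletons, and $0$ elsewhere.

**Definition 8 (Decoy).** A *decoy of order $r\ge1$ and width $a$* is a function $f$ on the subsets of a set $\Omega$ of size $2^a$ such that $f(T)=u_\Omega(T)$ whenever $1\le|T|\le r$.

A decoy of norm $\varepsilon$ and precision $M$ yields databases with about $2^M$ rows. So we need small norm and precision $O(r)$.

We start from a decoy of order $s\ll r$, whose precision is negligible, and correct it on the sets with more than $s$ elements. We hash the columns several times, so that each such set meets at least $b_j$ buckets under some hash $j$. A set of size at most $r$ cannot have many more than $r/b_j$ elements in all of these buckets. In the lightly occupied ones, we can substitute a decoy of order about $r/b_j$. Each substitution shrinks the norm, and this pays for the correction.

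Two choices avoid the factor $\log r$ in the classical precision. First, the corrections for different hashes are added, so their precision is a maximum rather than a sum. Second, the numbers $b_j$ double, so each correction can also pay for testing that the earlier hashes failed. The precision per unit of order then grows by a factor $1+o(1)$ at each level of the recursion, and the product of these factors is bounded.

## 7. Extensions

### 7.1. Shannon entropy

Entropy is a common measure of browser fingerprinting risk. With $\varepsilon=1/\log n$, Theorem 3 gives
$$H(\mathbf p_A)\le 1+\varepsilon\log n=2,\qquad H(\mathbf p_B)=\log n.$$
So marginals of order $c\log n$ cannot always distinguish two bits of entropy from the largest possible value.

### 7.2. Polynomials on small domains

Suppose a polynomial of degree at most $r$ approximates OR within $\gamma$ on the rows of $A_0$ and $B_0$. Its two averages are equal, so $1-\gamma\le\varepsilon+\gamma$. Taking $\varepsilon=1/4$ gives sets of at most $N$ Boolean points on which approximating OR within $1/3$ requires degree $\Omega(\log N)$. The polynomial may be unbounded outside these points.

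### 7.3. Visual secret sharing

Randomly permute the rows of $A_0$ or $B_0$, and use the columns as transparencies in the sense of Naor and Shamir (1994). Any $r$ transparencies reveal nothing about which database was used. Stacking all of them gives contrast at least $1-\varepsilon$. The pixel expansion is $2^{O(r)}$, and Proposition 5 shows that $2^r$ is necessary.

## 8. Coda

Marginals may certify anonymity well on particular datasets. However, a guarantee of accuracy at order $o(\log n)$ needs an assumption about the data or a restriction on the number of features.

We leave two questions open. The first is the best constant $c$. The second is whether order $\Omega(\log n)$ remains possible when $\varepsilon$ is as small as $n^{-\Omega(1)}$.

## A. Basic facts about decoys

**Lemma 9 (Calculation rules).**

1. $\|f+g\|\le\|f\|+\|g\|$ and $\|fg\|\le\|f\|\,\|g\|$.
2. Let $P\subseteq\Omega$ and $\phi:P\to\Omega'$, and let $f$ be a function on subsets of $\Omega'$. Then $T\mapsto f(\phi(T\cap P))$ has norm at most $\|f\|$.
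3. The function $T\mapsto\mathbf 1\{T=Z\}$ has norm $2^{|Z|}$.
4. If $f$ has precision at most $M$, all its coefficients $\alpha_x$ are multiples of $2^{-M}$.
5. A decoy of width $a$ has precision at least $a$.
6. The width of a decoy can be increased by any integer $a'\ge0$. This preserves its order, does not increase its norm, and adds at most $a'$ to its precision.

*Proof.* Item 1 uses $\mathbf 1\{T\subseteq x\}\mathbf 1\{T\subseteq x'\}=\mathbf 1\{T\subseteq x\cap x'\}$. For item 2, $\phi(T\cap P)\subseteq x'$ holds exactly when $T\subseteq(\Omega\setminus P)\cup\phi^{-1}(x')$. Items 3 and 4 follow from
$$\mathbf 1\{T=Z\}=\sum_{x\subseteq Z}(-1)^{|Z|-|x|}\,\mathbf 1\{T\subseteq x\}.$$
Item 5 holds because a decoy equals $2^{-a}$ on singletons. For item 6, take $|\Omega'|=2^{a'}$ and use $T\mapsto f(\pi_1T)\,u_{\Omega'}(\pi_2T)$ on $\Omega\times\Omega'$, where $\pi_1,\pi_2$ are the projections. ∎

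We use A. A. Markov's inequality (see Cheney, 1966): a real polynomial $P$ of degree at most $s$ satisfies $|P'(0)|\le2s^2\max_{[0,1]}|P|$. The next lemma is the classical duality argument, followed by rounding.

**Lemma 10 (A starting decoy).** For all integers $s,a\ge1$, there is a decoy of order $s$ and width $a$, with norm at most $3s^22^{-a}$ and precision at most $4as$.

*Proof.* By Markov's inequality and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,1]$, of total variation at most $2s^2$, with $\int P\,d\mu=P'(0)$ whenever $\deg P\le s$.

For $p\in[0,1]$, the function $T\mapsto p^{|T|}$ has norm $1$. Indeed, it is the probability that $T$ lies in a random set containing each element independently with probability $p$. Hence
$$T\mapsto 2^{-a}\int p^{|T|}\,d\mu(p)$$
is a decoy of order $s$ with norm at most $2s^22^{-a}$.

Being a decoy imposes $N\le2^{as}$ linear equations on the coefficients, one for each $T$ with $1\le|T|\le s$. Minimizing the norm subject to these equations is a linear program. A basic optimal solution has at most $N$ nonzero coefficients. Round them toward zero to multiples of $2^{-4as}$, and call the resulting function $g$.

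For $1\le|Z|\le s$, the error $E(Z)=u_\Omega(Z)-g(Z)$ is a multiple of $2^{-4as}$, and $|E(Z)|\le N2^{-4as}$. So
$$f(T)=g(T)+\sum_{1\le|Z|\le s}E(Z)\,\mathbf 1\{T=Z\}$$
is a decoy of order $s$ and precision at most $4as$. Its norm is at most
$$2s^22^{-a}+N^2\,2^{s}\,2^{-4as}\le 2s^22^{-a}+2^{-a}\le3s^22^{-a}.\qquad∎$$

## B. Raising the order of a decoy

The following is a standard union bound, of the kind used for list-recoverable codes.

**Lemma 11 (Some hash spreads every large set).** Let $R\ge2$ and $b_1,\dots,b_D\ge1$ be integers, and put $m_j=Rb_j$. Let $X$ be a set with $|X|\le R^D$, and let $s\ge\sum_jm_j$ be an integer. There are maps $g_j:X\to[m_j]$ such that every $S\subseteq X$ with $|S|>s$ has $|g_j(S)|\ge b_j$ for some $j$.

*Proof.* Choose all values $g_j(i)$ independently and uniformly. If the conclusion fails, there are sets $Y_j\subseteq[m_j]$ with $|Y_j|<b_j$, and $s+1$ elements $i$ that satisfy $g_j(i)\in Y_j$ for all $j$. There are at most $2^s$ choices of $(Y_j)_j$. Since $s\ge2$, the failure probability is at most
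$$2^s\binom{|X|}{s+1}R^{-D(s+1)}\le\frac{2^s}{(s+1)!}<1.\qquad∎$$

The next lemma is the main step. It uses two familiar tools: tabulation hashing (Carter and Wegman, 1979), and the fact that orders of vanishing add in a product over disjoint blocks (see, for example, Sherstov and Thaler, 2019).

**Lemma 12 (Raising the order).** Let $r,s,a_0,a,D,b\ge1$ and $R\ge2$ be integers, and let $\eta\in(0,1)$. Put $b_j=2^jb$ for $j\in[D]$, and assume
$$2^{a_0}\le R^D,\qquad s\ge2Rb_D.$$
Let $f_0$ be a decoy of order $s$, width $a_0$ and precision $M_0$. For $j\in[D]$, let $f_j$ be a decoy of order $r_j$, width $a$ and precision $M_j$, with
$$(1-\eta)\,b_jr_j\ge r,\qquad\|f_j\|\le(16R)^{-2/\eta}.$$
Then there is a decoy of order $r$ and width $a_0+a$, with norm at most $2\|f_0\|$ and precision at most
$$M_0+as+\max_{j\in[D]} b_jM_j.$$

*Proof.* Let $X$ be the ground set of $f_0$. Identify the ground set of each $f_j$, $j\ge1$, with $\Gamma=\mathbb F_2^a$. Put $\Omega=X\times\Gamma$, and let $\pi:\Omega\to X$ be the projection. With $m_j=Rb_j$ we have $\sum_jm_j\le s$, so we may fix maps $g_j$ as in Lemma 11.

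**Step 1: an exact formula for $u_\Omega$.** For $j\in[D]$ and $y\in[m_j]$, let $\sigma_{j,y}$ be independent uniform elements of $\Gamma$. For $T\subseteq\Omega$, define
$$\tau(T)=\Pr_\sigma\Big[\,w=\sum_{j}\sigma_{j,g_j(i)}\ \text{ for all }(i,w)\in T\Big].$$
This is the probability that $T$ lies in the graph of a random function $X\to\Gamma$. So $\|\tau\|\le1$, and $\tau$ has precision at most $as$. Also define
$$Y_j(T)=g_j(\pi T),\qquad\chi_j(T)=\mathbf 1\{|Y_j(T)|<b_j\}.$$
For every nonempty $T$,
$$u_\Omega(T)=f_0(\pi T)\,\tau(T)\prod_{j=1}^D\chi_j(T).\tag{1}$$
There are three cases to check.

- If $|\pi T|=1$, then $f_0(\pi T)=2^{-a_0}$, and every $\chi_j(T)=1$ because $b_j\ge2$. Moreover, $\tau(T)=2^{-a}$ if $|T|=1$, and $\tau(T)=0$ otherwise.
- If $2\le|\pi T|\le s$, then $f_0(\pi T)=0$.
- If $|\pi T|>s$, then some $\chi_j(T)=0$ by Lemma 11.

For $Z\subseteq[m_j]$ with $|Z|=b_j$, let
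$$\kappa_{j,Z}(T)=\mathbf 1\{Y_j(T)\cap[\max Z]=Z\}.$$
This indicates that $Z$ consists of the $b_j$ smallest elements of $Y_j(T)$. Hence $\sum_Z\kappa_{j,Z}=1-\chi_j$, and telescoping gives
$$\tau\prod_{j=1}^D\chi_j=\tau-\sum_{j=1}^D\Big(\prod_{j'<j}\chi_{j'}\Big)\sum_Z\kappa_{j,Z}\,\tau.\tag{2}$$

**Step 2: replacing $\tau$ in each correction.** Fix $j$ and $Z$. Let $\sigma'$ consist of the variables $\sigma_{j',y}$ with $j'\ne j$. Given $\sigma'$, define for each $y\in[m_j]$
$$T_y=\Big\{\,w-\sum_{j'\ne j}\sigma_{j',g_{j'}(i)}\ :\ (i,w)\in T,\ g_j(i)=y\Big\}\subseteq\Gamma.$$
Then $\sum_y|T_y|\le|T|$, and $T_y$ is nonempty exactly when $y\in Y_j(T)$. The event defining $\tau(T)$ says that $T_y\subseteq\{\sigma_{j,y}\}$ for every $y$. Therefore
$$\tau(T)=\mathbb E_{\sigma'}\prod_{y\in[m_j]}u_\Gamma(T_y).$$

Put $\Delta_j=u_\Gamma-f_j$, and define
$$\tau_{j,Z}(T)=\mathbb E_{\sigma'}\Bigg[\prod_{y\notin Z}u_\Gamma(T_y)\sum_{\substack{J\subseteq Z\\|J|\le(1-\eta)b_j}}\ \prod_{y\in J}\Delta_j(T_y)\prod_{y\in Z\setminus J}f_j(T_y)\Bigg].\tag{3}$$
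Without the restriction on $|J|$, the right side would equal $\tau(T)$.

Suppose $|T|\le r$ and $\kappa_{j,Z}(T)=1$. Every $T_y$ with $y\in Z$ is then nonempty, so $\Delta_j(T_y)\ne0$ forces $|T_y|>r_j$. A nonzero term of the unrestricted sum must therefore have $|J|\le r/r_j\le(1-\eta)b_j$. The restriction removes only zero terms, and so
$$\kappa_{j,Z}(T)\,\tau_{j,Z}(T)=\kappa_{j,Z}(T)\,\tau(T)\qquad\text{whenever }|T|\le r.\tag{4}$$

Now set
$$F=\tau-\sum_{j=1}^D\Big(\prod_{j'<j}\chi_{j'}\Big)\sum_Z\kappa_{j,Z}\,\tau_{j,Z},\qquad f(T)=f_0(\pi T)\,F(T).$$
By (1), (2) and (4), $f$ is a decoy of order $r$ and width $a_0+a$.

**Step 3: the norm.** For fixed $\sigma'$, each map $T\mapsto T_y$ has the form in item 2 of Lemma 9. We have $\|u_\Gamma\|=1$ and $\|\Delta_j\|\le2$. Each term of (3) has at least $\eta b_j$ factors $f_j$. Thus
$$\|\tau_{j,Z}\|\le(16R)^{-2b_j}\sum_{J\subseteq Z}2^{|J|}=\Big(\frac{3}{256R^2}\Big)^{b_j}.$$

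Items 2 and 3 of Lemma 9, together with $\sum_{z\le b_j}\binom{Rb_j}{z}\le(eR)^{b_j}$, give
$$\|\chi_j\|\le(6R)^{b_j},\qquad\sum_Z\|\kappa_{j,Z}\|\le(6R)^{b_j}.$$
Because the $b_j$ double, $\sum_{j'<j}b_{j'}\le b_j$. Hence
$$\|F\|\le1+\sum_{j=1}^D(6R)^{2b_j}\Big(\frac3{256R^2}\Big)^{b_j}=1+\sum_{j=1}^D\Big(\frac{108}{256}\Big)^{b_j}\le2,$$
and $\|f\|\le2\|f_0\|$.

**Step 4: the precision.** There are three contributions to the denominator of (3).

- The expectation is an average over $2^{a\sum_{j'\ne j}m_{j'}}$ outcomes.
- The product of the factors $u_\Gamma$ is a multiple of $2^{-am_j}$.
- Since $M_j\ge a$, both $f_j$ and $\Delta_j$ take values in $2^{-M_j}\mathbb Z$. So the sum over $J$ is a multiple of $2^{-b_jM_j}$.

Thus $\tau_{j,Z}$ has precision at most $as+b_jM_j$. The functions $\chi_j$ and $\kappa_{j,Z}$ are integer-valued, and the precision of a sum is at most the largest precision of its terms. So $F$ has precision at most $as+\max_jb_jM_j$. Multiplying by $f_0(\pi T)$ adds at most $M_0$. ∎

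## C. Inclusion–exclusion on few points (Theorem 7)

**Lemma 13 (Decoys of linear precision).** Let $K=24\cdot2^{36}$. For all integers $\ell\ge1$ and $0\le\beta\le2\ell$, there is a decoy of order $2^\ell$ with

- norm at most $2^{-\beta}$;
- width at most $\min\{6\ell,\ 2\ell+\beta+48\lceil\ell^{1/3}\rceil^2\}$;
- precision at most $K(2-\ell^{-1/3})\,2^\ell$.

*Proof.* We use strong induction on $\ell$. Write $r=2^\ell$ and $q=\lceil\ell^{1/3}\rceil$.

If $\ell\le2^{36}$, apply Lemma 10 with $s=r$ and $a=2\ell+\beta+2\le6\ell$. The norm is at most $2^{-\beta}$, and the precision is at most $24\ell r\le Kr$.

Now let $\ell>2^{36}$. Then $q>2^{12}$ and $q^3/2\le\ell\le q^3$. In particular, $\ell\ge24q^2$. We apply Lemma 12 with
$$\eta=\frac1q,\qquad R=2^q,\qquad D=4q^2,\qquad a_0=2\ell+\beta,\qquad a=48q^2,$$
$$b=\Big\lceil\frac{q}{q-1}\,2^{\ell-8q^2}\Big\rceil,\qquad s=2Rb_D,\qquad r_j=2^{\ell_j},\quad\text{where }\ell_j=8q^2-j.$$

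*The numerical conditions.* We have $a_0\le4\ell\le4q^3$, so $2^{a_0}\le R^D$. For every $j\in[D]$, we have $b_jr_j=b\,2^{8q^2}$. Therefore
$$\frac{r}{1-\eta}\le b_jr_j\le\Big(\frac q{q-1}+2^{8q^2-\ell}\Big)r\le\Big(1+\frac2q\Big)r.\tag{5}$$
Since $r_D=2^{4q^2}$, it follows that
$$s\le2^{q+2-4q^2}\,r\le2^{-3q^2}r.\tag{6}$$

*The outer decoy.* Take $f_0$ from Lemma 10, with order $s$ and width $a_0$. By (6),
$$\|f_0\|\le3s^22^{-2\ell-\beta}\le2^{-\beta-1},\qquad M_0+as\le(16q^3+48q^2)\,s\le\frac rq.$$

*The inner decoys.* We have $4q^2\le\ell_j<8q^2<\ell$. Apply the induction hypothesis to $\ell_j$, with $4q^2$ in place of $\beta$. This gives a decoy of order $r_j$ and width at most $6\ell_j\le a$. Its norm is at most
$$2^{-4q^2}\le2^{-2q(q+4)}=(16R)^{-2/\eta}.$$
Increase its width to exactly $a$ by item 6 of Lemma 9, and call the result $f_j$. Since $\ell_j^{-1/3}\ge\frac12q^{-2/3}$ and $a\le r_j/q$,
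$$M_j\le K\Big(2-\frac12q^{-2/3}+\frac1q\Big)r_j.$$
As $q^{1/3}\ge16$, we have $\frac12q^{-2/3}\ge8/q$. So $M_j\le K(2-7/q)\,r_j$.

*The result.* Lemma 12 gives a decoy of order $r$ and norm at most $2^{-\beta}$. Its width is $2\ell+\beta+48q^2\le6\ell$. By (5), its precision is at most
$$\frac rq+K\Big(1+\frac2q\Big)\Big(2-\frac7q\Big)r\le K\Big(2-\frac2q\Big)r\le K(2-\ell^{-1/3})\,r.$$
The last step uses $\ell^{1/3}\ge q/2$. ∎

*Proof of Theorem 7.* Apply Lemma 13 with $\ell=\lceil\log r\rceil$ and $\beta=\lceil\log(1/\varepsilon)\rceil\le2\ell$. We obtain a decoy
$$f(T)=\sum_{x\subseteq\Omega}\alpha_x\mathbf 1\{T\subseteq x\}$$
of order at least $r$, norm at most $\varepsilon$, and precision $M\le4Kr$. Its width $a$ satisfies
$$|\Omega|=2^a\le8\,\varepsilon^{-1}r^2\,2^{48\lceil\ell^{1/3}\rceil^2}.$$
By Lemma 9, $M\ge a$ and every $2^M\alpha_x$ is an integer.

Use $\Omega$ as the set of columns.

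- The database $B_0$ has $2^{M-a}$ copies of each singleton. In addition, it has $2^M|\alpha_x|$ copies of each nonempty $x$ with $\alpha_x<0$. Its number of rows $n_0$ lies between $2^M$ and $2^{M+1}$, and no row is zero.
- The database $A_0$ has $2^M\alpha_x$ copies of each nonempty $x$ with $\alpha_x>0$. These are at most $\varepsilon2^M\le\varepsilon n_0$ rows. We add zero rows until there are $n_0$ in total.

For $1\le|T|\le r$, the number of rows containing $T$ in $B_0$, minus the number in $A_0$, is $2^M(u_\Omega(T)-f(T))=0$. For $T=\emptyset$, both numbers are $n_0$. So the databases agree to order $r$. The size bounds hold for a suitable absolute constant $C'$. ∎

## D. Making every user unique (Theorem 3)

*Proof.* Let $r=\lceil c\log n\rceil$ and $L=\lceil\log n\rceil$. Choose $c>0$ so small that, for all large $n$,
$$r\le L,\qquad 2^{C'r}\le n^{1/4},\qquad2(eL/r)^r\le n^{1/4}.$$
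This is possible because $(eL/r)^r=n^{c\log(2e/c)+o(1)}$.

For large $n$, we have $\varepsilon/2\ge1/(2\log n)\ge r^{-2}$. Take $A_0,B_0$ from Theorem 7, with $\varepsilon/2$ in place of $\varepsilon$. They have $n_0\le n^{1/4}$ rows. Let $\Omega$ be their set of columns.

**Tags.** We use the Gilbert–Varshamov greedy construction. Let $v$ be the least integer with $2^v>\sum_{i\le r}\binom Li$, so that $2^v\le n^{1/4}$. Choose $h_1,\dots,h_L\in\mathbb F_2^v$ in turn, each different from every sum of fewer than $r$ earlier vectors, including the empty sum. Any $r$ of these vectors are linearly independent. Let
$$V=\{(\langle h_1,y\rangle,\dots,\langle h_L,y\rangle):y\in\mathbb F_2^v\}\subseteq\mathbb F_2^L.$$
Then $|V|\le n^{1/4}$, and every coset of $V$ projects uniformly onto every set of at most $r$ coordinates. We call the elements of $\mathbb F_2^L$ *tags*, and view them as subsets of $[L]$.

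**The databases.** The new set of columns is $\Omega\times\{0,1,\dots,L\}$. For $x\subseteq\Omega$ and a tag $z$, define the row
$$x\star z=x\times(\{0\}\cup z).$$
If $x$ is empty, this is the zero row. Otherwise, the row determines $z$.

Take $\lfloor n/(n_0|V|)\rfloor$ copies of $B_0$. Together they have at most $n/|V|\le2^L/|V|$ rows, so we can assign a different coset of $V$ to each row. Replace each row $x$ by the $|V|$ rows $x\star z$, where $z$ ranges over its coset. Do the same with $A_0$.

Both databases now have the same number of rows, which falls short of $n$ by less than $n_0|V|\le\sqrt n$. Complete both with the same rows $\Omega\star z$, using distinct tags not yet used in the database built from $B_0$. There are enough tags because $2^L\ge n$. Call the results $A$ and $B$.

**Verification.** Every row of $B$ determines its tag, and these tags are distinct. So the rows of $B$ are distinct. The fraction of nonzero rows in $A$ is at most $\varepsilon/2+n^{-1/2}$, which is at most $\varepsilon$ for large $n$.

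Let $T$ be a set of at most $r$ new columns, with projections $T_1\subseteq\Omega$ and $T_2\subseteq\{0,\dots,L\}$. Among the rows replacing $x$, the number that contain $T$ is
$$\mathbf 1\{T_1\subseteq x\}\cdot|V|\cdot2^{-|T_2\setminus\{0\}|},$$
whichever coset was assigned. The databases $A_0$ and $B_0$ have equally many rows containing $T_1$, and the completing rows are common to $A$ and $B$. Hence $A$ and $B$ agree to order $r$.

Finally, $d=|\Omega|(L+1)$, which satisfies the stated bound for a suitable $C$. ∎

## E. Reconstruction (Proposition 5)

*Proof.* Delete common rows in pairs. This leaves two nonempty databases that have no row in common and still agree to order $r$. We show by induction on $r$ that such databases have at least $2^r$ rows each. The case $r=0$ is clear.

For $r\ge1$, take one row from each database, and a column in which they have different values $v$ and $v'$. Each of these values occurs equally often in the two databases. The rows with value $v$ therefore form two nonempty databases with no common row, and these agree to order $r-1$. The same holds for $v'$. So each original database has at least $2\cdot2^{r-1}$ rows. ∎

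## F. Features and asymmetry are necessary (Theorem 6)

*Proof.* The first part follows the Chebyshev method of Linial and Nisan (1990). Let $x^*$ be a row that occurs at least $(1-\varepsilon)n$ times in $A$, and let $\rho(x)$ be the Hamming distance from $x$ to $x^*$. Put
$$w=\Big\lfloor\frac{\log n}{2\log(d+1)}\Big\rfloor+1.$$
At most $(d+1)^{w-1}\le\sqrt n\le n/4$ strings satisfy $\rho(x)<w$. So at least three quarters of the rows of $B$ have $\rho\ge w$. In particular, $w\le d$.

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. It is bounded by $1$ in absolute value on $[-1,1]$. On $[1,\infty)$ it is increasing and convex, with $\mathsf T_r(1)=1$ and $\mathsf T_r'(1)=r^2$. Define
$$\theta=\mathsf T_r\Big(1+\frac{2w}d\Big)-1\ge\frac{2r^2w}{d},\qquad P(y)=1+\theta-\mathsf T_r\Big(1+\frac{2(w-y)}d\Big).$$
Then $P(0)=0$, $0\le P\le\theta+2$ on $[0,d]$, and $P\ge\theta$ on $[w,d]$.

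The function $P(\rho(x))$ is a polynomial of degree at most $r$ in the entries of $x$. Its averages over $A$ and $B$ are therefore equal, which gives
$$\tfrac34\theta\le\varepsilon(\theta+2)\le\tfrac12\theta+2\varepsilon.$$
Thus $\theta\le8\varepsilon$, and
$$d\ge\frac{r^2w}{4\varepsilon}\ge\frac{r^2\log n}{8\varepsilon\log(d+1)}.\tag{7}$$
This proves the first claim.

Now suppose that $\mathbf p_A-\mathbf p_B$ depends only on Hamming weight. This difference is nonzero, so $r<d$. It is orthogonal to every polynomial of degree at most $r$ in the weight. By interpolation, it must be nonzero on at least $r+2$ weight levels.

Let $h=\lceil r/2\rceil$. At most $2h\le r+1$ levels lie outside $[h,d-h]$, so the difference is nonzero on some level inside this interval. One of the two databases then contains every string of that weight. By (7), $d\ge r^2/2$. Hence
$$n\ge\binom dh\ge(d/r)^{r/2}\ge(r/2)^{r/2}.\qquad∎$$
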